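# Identifying quantitative trait locus effects in both location and scale when the kernel is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** When double recombination occurs in a backcross, the phenotype distribution in every marker group is a finite location-scale mixture, whose kernel is usually specified in advance. We show that the kernel need not be known, provided that its finite mixtures would be identifiable if it were. Two samples with different mixing weights then determine the mixture with the fewest components, up to the origin and unit of the kernel, whenever its log scale ratios are linearly independent over the rationals. The number of components is arbitrary, and no symmetry or moments are assumed. Under Haldane's model, with finitely many quantitative trait loci (QTLs) acting additively on location and log scale, a marker at one end of each chromosome determines the kernel and the number, positions and effects of the QTLs. This holds at every parameter value, with the kernel centred if fewer than two QTLs affect the scale. Under a first-order identifiability condition, we also obtain root-$n$ asymptotically normal estimators at almost every interior point of a compact parameter space, for a known number (at least two) of components or of QTLs on one chromosome.

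## 1 Introduction

A QTL may change the variability of a trait as well as its level (Korol et al., 1996; Rönnegård and Valdar, 2011). In interval mapping (Lander and Botstein, 1989), the QTL genotypes are hidden and the individuals are grouped by their marker genotypes. Write $F_{\mu,\sigma}$ for the distribution of $\mu+\sigma\varepsilon$, where $\varepsilon\sim F$. If the genotypes act on location and scale, the phenotypes in group $x$ have distribution

$$
H_x=\sum_{j=1}^k p_{xj}F_{\mu_j,\sigma_j},\qquad x=1,\dots,m. \tag{1}
$$

We call $F$ the kernel.

Liu et al. (2020) derived the limiting distribution of the likelihood ratio test in (1) for one QTL and a specified kernel. They observed that the multi-sample structure removes irregularities of the one-sample mixture. Their argument uses two groups that are not mixtures, and these exist because double recombination is excluded. Liu and Hu (2023) allowed double recombination, again for one QTL and a specified kernel.

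In practice neither the kernel nor the number of QTLs is known, and the two are easily confused. Skewness, heavy tails or a second mode may be attributed to either. The regression of the phenotype on two flanking markers cannot separate several QTLs between them (Whittaker et al., 1996), so any separation must use distributional shape. This raises a question that precedes testing and estimation. Can the mixture in (1) be recovered when $F$ is unknown, every group is a mixture, and there are many more components than groups?

Existing results on mixtures with unknown components use other structures. Bordes et al. (2006) and Hunter et al. (2007) treat two or three translates of a symmetric kernel. Gassiat and Rousseau (2016) allow any number of translates, using dependence between observations. Hall and Zhou (2003) and Allman et al. (2009) need several measurements per individual, and Kitamura and Laage (2018) use covariates that move the components. Variation in the weights alone gives only partial identification of unrestricted components (Henry et al., 2014).

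The idea closest to ours is the cross relation of blind deconvolution (Xu et al., 1995). If $H_x=\Psi_x*F$, then $\Psi_2*H_1=\Psi_1*H_2$, an equation free of $F$. It fails for (1), because shifts and dilations do not commute. We replace it by a relation that exists because the affine group is solvable, following a counting argument of Tamari (1957). We then use the positivity of the weights to recover the mixture from that relation.

Our contributions are threefold. First, we prove that two samples identify (1) for any number of components, under an explicit coprimality condition that holds at almost every parameter value. The assumption on the kernel is exactly the one needed when the kernel is known. Second, for additive QTLs under Haldane's model with terminal markers, we remove the exceptional parameter values and recover the QTLs themselves. Third, we construct estimators that are root-$n$ asymptotically normal at almost every parameter value, assuming a known order and first-order identifiability of the kernel.

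Section 2 states the results, Section 3 gives examples, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Main results

In (1), the pairs $(\mu_j,\sigma_j)$ are distinct, each row $(p_{x1},\dots,p_{xk})$ is a probability vector, and each component has positive weight in some group. Let $\Psi_x=\sum_jp_{xj}\delta_{(\mu_j,\sigma_j)}$ and $\Psi=(\Psi_1,\dots,\Psi_m)$. We call $(\Psi,F)$ a *representation* of $H_1,\dots,H_m$. For $a\in\mathbb R$ and $s>0$, the *recoding*

$$
\varepsilon\mapsto(\varepsilon-a)/s,\qquad(\mu_j,\sigma_j)\mapsto(\mu_j+a\sigma_j,\ s\sigma_j) \tag{2}
$$

changes only the origin and unit of the kernel, and leaves every $H_x$ unchanged.

Our basic assumption, Condition C1 in the Appendix, is that finite location-scale mixtures of $F$ are identifiable when $F$ is known. Condition C2 is its first-order version.

### 2.1 Identifiability with an unknown kernel

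An *exponential sum* is a finite sum $\sum_l c_le^{b_lz}$ with complex coefficients and real exponents $b_l$. These sums form a ring $\mathcal E$, whose units are the sums with exactly one term. A family in $\mathcal E$ is *coprime* if all its common divisors are units. Define

$$
S_x(z)=\sum_jp_{xj}\sigma_j^z,\qquad L_{x\sigma}(z)=\sum_{j:\sigma_j=\sigma}p_{xj}e^{z\mu_j/\sigma}. \tag{3}
$$

We call $\Psi$ *reduced* if each of the families $\{S_x\}$ and $\{L_{x\sigma}\}$ is coprime. This property is invariant under recoding. It excludes a layer of mixing that is common to all groups and could be absorbed into the kernel.

**Theorem 1.** *Suppose that $F$ satisfies Condition C1. Let $(\Psi,F)$ and $(\Psi^*,F^*)$ represent the same $H_1,\dots,H_m$ with $k$ and $k^*$ components, where $F^*$ is an arbitrary distribution.*

*(i) If $\Psi$ and $\Psi^*$ are reduced, then $\Psi^*=\Psi$ after a recoding.*

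*(ii) Suppose that two rows of $(p_{xj})$ differ and that $\log(\sigma_2/\sigma_1),\dots,\log(\sigma_k/\sigma_1)$ are linearly independent over $\mathbb Q$. Then $\Psi$ is reduced and $k^*\ge k$. If $k^*=k$, then $\Psi^*=\Psi$ after a recoding.*

*(iii) If $\Psi^*=\Psi$, then $F^*=F$, provided that the $S_x$ have no common complex zero or that $F$ is determined by its moments.*

*Conversely, if $F$ violates C1, then (i) fails for some reduced $\Psi,\Psi^*$ with $m=2$ and $F^*=F$.*

Thus the kernels for which (i) holds are exactly those whose finite mixtures are identifiable when the kernel is known. Part (ii) covers almost every vector of scales, all locations and all unequal rows of weights. Zero weights are allowed, so the two samples need not share any component.

Part (i) also covers scales that satisfy rational relations. An exponential sum with two or more terms has a complex zero, so a family with no common zero is coprime. Fix any distinct scales and any first row of weights. Each of the countably many zeros of $S_1$ is a zero of $S_2$ only for a null set of second rows. Hence, for almost every second row, $\Psi$ is reduced and (iii) applies.

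### 2.2 Backcross studies with double recombination

Genetic models impose relations on both the weights and the scales, so they may lie entirely within a null set. We therefore treat the standard model separately.

Code the backcross genotype at map position $t$ as $X(t)\in\{-1,1\}$. Under Haldane's model, the chromosomes are independent, and on each one $X$ is a stationary symmetric Markov chain with

$$
P\{X(s)\ne X(t)\}=(1-e^{-2|s-t|})/2 .
$$

There are finitely many chromosomes. Each has a marker at position $0$ and finitely many QTLs at distinct positions $t\ge0$. Let $X_1,\dots,X_q$ be the genotypes at all the QTLs, and suppose that

$$
Y=\mu+\sum_{l=1}^qa_lX_l+\exp\Big(\sum_{l=1}^qb_lX_l\Big)\varepsilon, \tag{4}
$$

where $(a_l,b_l)\ne(0,0)$ and $\varepsilon\sim F$ is independent of the genotypes. This is the mean-variance model of Rönnegård and Valdar (2011), with several loci and an unrestricted kernel.

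**Theorem 2.** *Suppose that $F$ satisfies Condition C1. Consider a second model of the form (4), with any finite number of QTLs and any kernel $F^*$, that gives the same joint distribution of $Y$ and the markers. Assume that either*

*(a) at least two of the $b_l$ are nonzero, or*

*(b) $F$ and $F^*$ both have lower median zero.*

*Then the two models have the same intercept, the same number of QTLs, the same positions and effects, and the same kernel.*

There is no genericity assumption. The effects may be equal or opposite, and different genotypes may give the same phenotype distribution. If all the QTLs lie in one marker interval, the left flanking marker serves as position $0$. Two distributions then determine a mixture with up to $2^q$ components, together with its kernel. Without scale effects, the result follows from an elementary recursion (Lemma 4). The difficulty lies in the joint action of location and scale.

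### 2.3 Root-$n$ estimation

Suppose that we have independent samples of sizes $n_1$ and $n_2$ from $H_1$ and $H_2$, with empirical distributions $\hat H_1$ and $\hat H_2$. Let $n=n_1+n_2$, and assume that $n_1/n$ converges to a point of $(0,1)$. We consider two models.

- **Model A** is (1) with known $k\ge2$ and positive weights, normalized by $(\mu_1,\sigma_1)=(0,1)$ and $1<\sigma_2<\dots<\sigma_k$.
- **Model B** is (4) on one chromosome, with a known number $q\ge2$ of QTLs at $0<t_1<\dots<t_q$ and unrestricted real effects. The samples are the two marker groups.

In each model the finite-dimensional parameter $\eta$ ranges over an open convex set $\Omega$. Fix a compact $\Theta\subset\Omega$.

A finitely supported signed measure $c=\sum_lc_l\delta_{(\mu_l,\sigma_l)}$ acts on a distribution $H$ by $cH=\sum_lc_lH_{\mu_l,\sigma_l}$. Such measures are multiplied by composing their actions, and $H_x=\Psi_x(\eta)F$. In the Appendix we construct measures $c_1(\eta)$ and $c_2(\eta)$ that do not involve $F$, are nonzero for almost every $\eta$, and satisfy

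$$
c_1(\eta)\Psi_1(\eta)=c_2(\eta)\Psi_2(\eta),\qquad\eta\in\Omega. \tag{5}
$$

The function

$$
U_n(\eta)(t)=\int e^{-(y-t)^2}\,d\{c_1(\eta)\hat H_1-c_2(\eta)\hat H_2\}(y),\qquad0\le t\le1,
$$

therefore has mean zero at the true parameter, whatever the kernel is.

Let $(\tilde\eta,\tilde F)$ minimize, to within $1/n$, the sum of the Lévy distances between $\hat H_x$ and $\Psi_x(\eta)G$, over $\eta\in\Theta$ and all distributions $G$. Define

$$
\hat\eta\in\arg\min_{\eta\in\Theta}\left\{\|U_n(\eta)\|_{L^2[0,1]}^2+n^{-1/2}|\eta-\tilde\eta|^2\right\}. \tag{6}
$$

**Theorem 3.** *For each of Models A and B there is a Lebesgue null set $\mathcal N\subset\Omega$, not depending on $F$, with the following property. Suppose that $F$ satisfies Condition C2 and that the true value $\eta_0$ is an interior point of $\Theta$ outside $\mathcal N$. Then*

*(i) almost surely, $\tilde\eta\to\eta_0$ and $\tilde F\to F$ weakly;*

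*(ii) the derivative $D$ of $\eta\mapsto EU_n(\eta)$ at $\eta_0$ is injective, and*

$$
\sqrt n(\hat\eta-\eta_0)=-(D^\top D)^{-1}D^\top\sqrt n\,U_n(\eta_0)+o_p(1),
$$

*where $D^\top$ is the adjoint. The limiting distribution is centred normal.*

## 3 Examples

Let $\varphi$ be the characteristic function of $F$.

**Proposition 1.**

*(i) If $|\varphi(\xi)|\le C\exp(-c|\xi|^\delta)$ for some positive $C,c,\delta$, then C1 holds.*

*(ii) Suppose that, for large $|\xi|$, $\varphi$ is nonzero and continuously differentiable, and $\omega=\varphi'/\varphi$ satisfies $\operatorname{sign}(\xi)\operatorname{Re}\omega(\xi)\le-c<0$ and $|\omega(\xi)|\le|\xi|^C$. Then C2 holds.*

Part (i) covers the convolution of any distribution with a normal distribution of arbitrarily small positive variance. Part (ii) covers all four kernels considered by Liu et al. (2020):

- For the normal kernel, $\omega(\xi)=-\xi$.
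- For the logistic kernel, $\omega(\xi)=1/\xi-\pi\coth(\pi\xi)$.
- For the extreme-value kernel, $\varphi(\xi)=\Gamma(1-i\xi)$. Here $\operatorname{Re}\omega$ is half the logistic value and $|\omega|=O(\log|\xi|)$.
- For the $t_\nu$ kernel, the Bessel function formula for $\varphi$ gives $\omega(\xi)\to\mp\sqrt\nu$ as $\xi\to\pm\infty$.

Some restriction on $\Psi$ is needed in Theorem 1. Take zero locations, scales $(1,2,4)$ and weights $(p_x/2,\,1/2,\,(1-p_x)/2)$. The $S_x$ share the factor $1+2^z$, and the same distributions are two-component mixtures of the kernel $(F_{0,1}+F_{0,2})/2$.

Theorem 2 fails if double recombination is excluded. Let each recombinant have one crossover, uniformly distributed on the interval, and place three QTLs at its quartiles. The location effects $(1,1,1)$ and $(2,-1,2)$ give the same values $\pm3$ in the nonrecombinant groups. Both give the uniform distribution on $\{-3,-1,1,3\}$ in the recombinant groups. Double recombination thus complicates the likelihood, but it also carries information on the arrangement of the QTLs.

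## 4 Discussion

We have shown that a second sample can replace knowledge of the kernel in a finite location-scale mixture. For the backcross model of Theorem 2, a non-normal error cannot exactly imitate a different set of QTLs.

These results concern what can be learned in principle. The measures in (5) may have many atoms, and we claim neither efficiency nor good small-sample behaviour for (6). Theorem 3 is pointwise in $\eta_0$ and leaves a null set untreated. Theorem 2 uses additivity, the absence of interference and a marker beyond all the QTLs on each chromosome. Theorem 1 uses none of these, but it identifies the mixing distributions rather than a genetic map. Efficient estimation, a calibrated test for the number of QTLs and multivariate traits remain to be studied.

## Appendix

### Regularity conditions

**C1. (Identifiability for a known kernel)** The measures $F_{\mu,\sigma}$, indexed by $(\mu,\sigma)\in\mathbb R\times(0,\infty)$, are linearly independent.

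**C2. (First-order identifiability)** The Schwartz distributions $F_{\mu,\sigma}$, $\partial_\mu F_{\mu,\sigma}$ and $\partial_\sigma F_{\mu,\sigma}$, over all $(\mu,\sigma)$, are jointly linearly independent.

Only finite linear combinations are involved. Condition C1 is equivalent to identifiability of finite mixtures (Yakowitz and Spragins, 1968), and Condition A3 of Liu et al. (2020) is its two-component case. Condition C2 implies C1; see Chen (1995) and Ho and Nguyen (2016) for conditions of this type.

### Algebraic preliminaries

The exponents of finitely many exponential sums generate a free abelian group of finite rank. These sums therefore lie in a ring of Laurent polynomials, which has unique factorization. We use three consequences.

**(E1)** If $\{f_x\}$ is coprime, $u$ is meromorphic and every $uf_x$ lies in $\mathcal E$, then $u\in\mathcal E$. Indeed, the denominator of $u$ in lowest terms divides every $f_x$.

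**(E2)** If, in addition, the exponents of $uf_x$ are among those of $f_x$ for some nonzero $f_x$, then $u$ is constant. This holds because the largest exponents add under multiplication, as do the smallest.

**(E3)** For $f\ne0$, let $\Lambda(f)$ be the rational span of the differences of its exponents. Then $\Lambda(fg)=\Lambda(f)+\Lambda(g)$, since the Newton polytope of a product is the Minkowski sum of those of its factors.

Let $\mathcal R$ be the ring of finitely supported signed measures from Section 2.3. It is the real group ring of the affine group, whose product is $(\mu,\sigma)(\mu',\sigma')=(\mu+\sigma\mu',\sigma\sigma')$. Condition C1 says that $cF=0$ implies $c=0$.

Let $\mathcal S$ be the ring of formal series $u=\sum_{r\ge0}w^ru_r(z)$, with coefficients meromorphic on $\mathbb C$ and product

$$
(u\circ v)_r(z)=\sum_{h=0}^ru_{r-h}(z+h)\,v_h(z). \tag{7}
$$

This is the skew power series ring with the rule $f(z)w=wf(z+1)$. Inspection of the lowest-order terms shows that it has no zero divisors. If $u_0\not\equiv0$, solving (7) recursively shows that $u$ is invertible.

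The linear map $\delta_{(\mu,\sigma)}\mapsto e^{\mu w}\sigma^z$ is injective, and (7) gives

$$
(e^{\mu w}\sigma^z)\circ(e^{\mu'w}\sigma'^z)=e^{(\mu+\sigma\mu')w}(\sigma\sigma')^z.
$$

We may thus regard $\mathcal R$ as a subring of $\mathcal S$. The coefficients of $\Psi_x$ are

$$
\Psi_{x,r}(z)=\sum_jp_{xj}\mu_j^r\sigma_j^z/r!.
$$

In particular $\Psi_{x,0}=S_x$, so $\Psi_x$ is invertible in $\mathcal S$.

### Four technical lemmas

The first lemma is Tamari's (1957) argument for the Ore property.

**Lemma 1.** *Let $\mathcal G$ be a solvable group and $\mathcal A$ an integral domain. For $\rho_1,\rho_2$ in the group ring $\mathcal A[\mathcal G]$, there are $c_1,c_2\in\mathcal A[\mathcal G]$, not both zero, such that $c_1\rho_1=c_2\rho_2$.*

*Proof.* Let $T$ be a finite set containing both supports. Solvable groups are amenable, so Følner's criterion gives a finite nonempty $\Phi\subset\mathcal G$ with $|\Phi T|<2|\Phi|$. For $c_1,c_2$ supported on $\Phi$, the identity consists of at most $|\Phi T|$ homogeneous linear equations in $2|\Phi|$ unknowns. Take a nonzero solution over the fraction field and clear denominators. ∎

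In $\mathcal R$, if $\rho_1$ and $\rho_2$ are nonzero, then so are both $c_1$ and $c_2$.

**Lemma 2.** *Suppose that $F$ satisfies C1, that $\Psi_xF=\Psi_x^*F^*$ for all $x$, and that $\{S_x\}$ is coprime.*

*(i) There is $K_0\in\mathcal E$ such that $S_x^*=K_0S_x$ for all $x$.*

*(ii) If $K_0=1$, there is a formal power series $\kappa$ with $\kappa(0)=1$ such that $L^*_{x\sigma}(w)=\kappa(w)L_{x\sigma}(w)$ for all $x$ and $\sigma$.*

*Proof.* Fix $x\ne1$. Lemma 1 gives nonzero $c,c'\in\mathcal R$ with $c\Psi_1^*=c'\Psi_x^*$. Applying both sides to $F^*$ gives $cH_1=c'H_x$, that is, $(c\Psi_1-c'\Psi_x)F=0$. By C1, $c\Psi_1=c'\Psi_x$. Hence, in $\mathcal S$,

$$
(c\Psi_1)\circ(\Psi_1^{-1}\circ\Psi_1^*)=c\Psi_1^*=c'\Psi_x^*=(c\Psi_1)\circ(\Psi_x^{-1}\circ\Psi_x^*).
$$

Cancelling $c\Psi_1$, we obtain a single $K\in\mathcal S$ such that

$$
\Psi_x^*=\Psi_x\circ K\quad\text{for all }x. \tag{8}
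$$

The coefficient of $w^0$, together with (E1), proves (i).

Now let $K_0=1$, and suppose inductively that $K_0,\dots,K_{r-1}$ are constants. By (7) and (8),

$$
S_x(z+r)K_r(z)=\Psi^*_{x,r}(z)-\sum_{h<r}\Psi_{x,r-h}(z+h)K_h. \tag{9}
$$

The weights are nonnegative, so every scale charged by $\Psi_x$ or $\Psi_x^*$ appears in $S_x=S_x^*$. The right side of (9) is therefore an exponential sum whose exponents are among those of $S_x(\cdot+r)$. Translation of $z$ is an automorphism of $\mathcal E$, so the family $\{S_x(\cdot+r)\}$ is coprime. By (E2), $K_r$ is constant.

Thus $K=\kappa(w)$ does not involve $z$, and (8) becomes

$$
\sum_\sigma\sigma^zL_{x\sigma}^*(\sigma w)=\sum_\sigma\sigma^zL_{x\sigma}(\sigma w)\kappa(\sigma w).
$$

Comparing the coefficients of $\sigma^z$ proves (ii). ∎

**Lemma 3.** *If the $S_x$ have no common complex zero and $\Psi_xF=\Psi_xF^*$ for all $x$, then $F=F^*$.*

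*Proof.* Let $h$ be the difference of the two characteristic functions. It is bounded and continuous, and

$$
\sum_jp_{xj}e^{i\mu_j\xi}h(\sigma_j\xi)=0\quad\text{for all }x,\xi. \tag{10}
$$

We show that $h$ vanishes to infinite order at zero, and then that this forces $h=0$.

Put $u(t)=h(e^{-t})I(t>0)$. We claim that $e^{Nt}u\in L^2$ for every $N$. This holds for $N<0$, so it suffices to pass from $N$ to $N+1/2$. Define

$$
J(z)=\int u(t)e^{zt}dt\quad(\operatorname{Re}z<N),\qquad v_x(t)=\sum_jp_{xj}u(t-\log\sigma_j).
$$

The function $v_x$ is bounded and vanishes for very negative $t$. For large $t$, (10) gives $|v_x(t)|\le Ce^{-t}\sum_j|u(t-\log\sigma_j)|$. Its transform $V_x=S_xJ$ is therefore analytic in $\operatorname{Re}z<N+1$, with locally bounded $L^2$ norms on vertical lines. As the $S_x$ have no common zero, $J$ extends analytically to this half-plane.

For $N-1\le\operatorname{Re}z_0\le N+1/2$, the functions $S_1(z_0+\cdot)$ lie in a compact set of nonzero exponential sums with fixed exponents. By a finite covering argument, each such $z_0$ is the centre of a circle of radius at most $1/4$ on which $|S_1|$ exceeds a fixed positive constant. The maximum principle and the mean value inequality give

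$$
|J(z_0)|^2\le C\iint_{|z-z_0|\le1/3}|V_1(z)|^2\,d(\operatorname{Re}z)\,d(\operatorname{Im}z).
$$

Integration over $\operatorname{Im}z_0$ shows that $J$ belongs to the Hardy space $H^2$ of $\operatorname{Re}z<N+1/2$. The Paley–Wiener theorem gives $e^{(N+1/2)t}u\in L^2$, proving the claim. Consequently $M(\rho)=\|h\|_{L^2(0,\rho)}$ is $O(\rho^N)$ as $\rho\to0$, for every $N$.

Let $\bar\sigma$ be the largest scale charged by $\Psi_1$. From (10),

$$
|L_{1\bar\sigma}(i\xi)|\,|h(\xi)|\le\sum_{j:\sigma_j<\bar\sigma}|h(\sigma_j\xi/\bar\sigma)|. \tag{11}
$$

Choose $\theta\in(0,1)$ at least as large as all the ratios $\sigma_j/\bar\sigma$ in this sum. Since $L_{1\bar\sigma}(0)>0$, we have $M(\rho)\le CM(\theta\rho)$ for all small $\rho$. Hence $M(\rho)\le C^rM(\theta^r\rho)\to0$ as $r\to\infty$, and $h$ vanishes on some interval $(0,\rho)$.

The zeros of $L_{1\bar\sigma}$ are isolated, so (11) extends this interval to $(0,\rho/\theta)$, and by repetition to $(0,\infty)$. Finally, $h(-\xi)=\overline{h(\xi)}$. ∎

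**Lemma 4.** *On one chromosome, let $0\le t_1<\dots<t_q$, let $d_1,\dots,d_q$ be real, and put*

$$
g_\pm(z)=E\Big[\exp\Big\{z\sum_ld_lX(t_l)\Big\}\,\Big|\,X(0)=\pm1\Big].
$$

*Then $g_+$ and $g_-$ have no common complex zero. Their ratio on $\mathbb R$ determines the pairs $(t_l,d_l)$ with $d_l\ne0$.*

*Proof.* By the Markov property, $(g_+,g_-)^\top$ is obtained from $(1,1)^\top$ by applying transition matrices and the matrices $\operatorname{diag}(e^{zd_l},e^{-zd_l})$. All of these are invertible, which proves the first statement.

Discard the zero coefficients and put $R=(g_+-g_-)/(g_++g_-)$. If no locus remains, $R\equiv0$. Otherwise, for real $z$,

$$
R(z)=e^{-2t_1}\tanh\{zd_1+\operatorname{artanh}R_1(z)\},
$$

where $R_1$ is the corresponding function for the remaining loci viewed from $t_1$. Either $R_1\equiv0$ or $|R_1|\le e^{-2(t_2-t_1)}<1$. Therefore

$$
e^{-2t_1}=\lim_{z\to\infty}|R(z)|,\qquad d_1=\lim_{z\to\infty}z^{-1}\operatorname{artanh}\{e^{2t_1}R(z)\}.
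$$

These values determine $R_1$, and induction completes the proof. ∎

### Proof of Theorem 1

*Proof of Part (i).* The function $K_0$ in Lemma 2 divides every $S_x^*$, so it is a unit. Since $K_0(0)=1$, it equals $s^z$ for some $s>0$. After a recoding we may take $K_0=1$.

Lemma 2(ii) now shows that $\kappa$ is the Taylor series of a ratio of exponential sums. By (E1), $\kappa\in\mathcal E$. It divides every $L_{x\sigma}^*$, so $\kappa(w)=e^{aw}$ for some real $a$. Thus $\Psi_x^*=\Psi_x\delta_{(a,1)}$ for all $x$, which is a recoding.

*Proof of Part (ii).* Label the groups so that the first two rows differ. Then $S_1$ and $S_2$ are linearly independent. For each $j$, some nonzero linear combination of them omits the term $\sigma_j^z$. By (E3), any common divisor $f$ of $S_1$ and $S_2$ satisfies

$$
\Lambda(f)\subset\Big\{\sum_lv_l\log\sigma_l:\ v\in\mathbb Q^k,\ \sum_lv_l=0,\ v_j=0\Big\}\quad\text{for every }j.
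$$

Rational independence makes the vector $v$ unique, so the intersection of these spaces is $\{0\}$. Hence $f$ is a unit. The scales are distinct, so every nonzero $L_{x\sigma}$ is a unit too. Thus $\Psi$ is reduced.

Lemma 2(i) gives $\sum_xS_x^*=K_0\sum_xS_x$. By (E3), $\Lambda(\sum_xS_x^*)$ has dimension at least $k-1$, so $k^*\ge k$. If $k^*=k$, the log scale ratios of $\Psi^*$ must be rationally independent. Moreover $S_1^*-S_2^*=K_0(S_1-S_2)\ne0$. The preceding paragraph shows that $\Psi^*$ is reduced, and Part (i) applies.

*Proof of Part (iii).* The first case is Lemma 3. In the second case $H_1$ has all moments, and hence so does $F^*$. The $r$th moment of $H_1$ equals $S_1(r)E\varepsilon^r$ plus terms involving lower moments of $\varepsilon$. Since $S_1(r)>0$, the moments of $F$ and $F^*$ agree.

*Proof of the converse.* If C1 fails, split a nontrivial linear relation into its positive and negative parts. They have equal mass, and after normalization they give distinct mixing distributions with $\Psi_2F=\Psi_2^*F$. Take $\Psi_1=\Psi_1^*=\delta_{(0,1)}$. Both representations are reduced, since $S_1=L_{11}=1$. Only the identity recoding fixes $\Psi_1$, so no recoding makes them equal. ∎

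### Proof of Theorem 2

Let $x$ run over the vectors of marker genotypes. Put $A=\sum a_lX_l$ and $B=\sum b_lX_l$, so that $\Psi_x$ is the conditional distribution of $(\mu+A,e^B)$ given $x$. Stars refer to the second model.

The function $S_x(z)=E(e^{zB}\mid x)$ is a product over chromosomes. By Lemma 4, for each $z$ we can choose the coordinates of $x$ so that every factor is nonzero. Thus the $S_x$ have no common zero, and neither do the $S_x^*$. Lemma 2(i) gives $S_x^*=s^zS_x$ for some $s>0$. Both $B$ and $B^*$ have unconditional mean zero, so $s=1$.

Define $h_{x,b}(w)=E\{e^{wA}I(B=b)\mid x\}$ and $\Delta=\mu^*-\mu$. Lemma 2(ii) yields

$$
e^{\Delta w}h^*_{x,b}(w)=\kappa(e^bw)\,h_{x,b}(w). \tag{12}
$$

We claim that $\kappa(w)=e^{aw}$ for some real $a$. If $B\equiv0$, Lemma 4 shows that the families $\{L_{x1}\}$ and $\{L^*_{x1}\}$ are coprime. The claim then follows as in Theorem 1(i).

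Suppose that $B\not\equiv0$. Reversing all genotypes preserves their joint distribution, so $h_{-x,-b}(-w)=h_{x,b}(w)$ in both models. Let $b$ be any value of $B$, and choose $x$ with $h_{x,b}(0)>0$. Comparing (12) at $(x,b,w)$ and at $(-x,-b,-w)$ gives

$$
\kappa(e^bw)=e^{2\Delta w}\kappa(-e^{-b}w).
$$

Writing $\log\kappa(w)=\sum_{r\ge1}\ell_rw^r$, we obtain

$$
\ell_1\cosh b=\Delta,\qquad\ell_r\{e^{rb}-(-1)^re^{-rb}\}=0\quad(r\ge2). \tag{13}
$$

Any nonzero value of $B$ now proves the claim, with $a=\ell_1$.

Therefore $\Psi_x^*=\Psi_x\delta_{(a,1)}$, and Lemma 3 gives $F=F^*_{a,1}$. Under (b), this forces $a=0$. Under (a), $B$ takes the two distinct nonnegative values $\sum|b_l|$ and $\sum|b_l|-2\min_{b_l\ne0}|b_l|$. The first equation in (13) holds for both, and again $a=0$.

Hence $F^*=F$ and $\Psi_x^*=\Psi_x$ for all $x$. Taking the unconditional mean of the location gives $\mu^*=\mu$. The functions $E(e^{zA}\mid x)$ and $E(e^{zB}\mid x)$ are thus the same in the two models. Changing one coordinate of $x$ and taking ratios isolates one chromosome. Lemma 4, applied to the location effects and to the scale effects, determines all the QTLs on it. ∎

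### Proof of Theorem 3

*Construction of (5).* In either model the weights and the components $\gamma_j(\eta)=(\mu_j(\eta),\sigma_j(\eta))$ are real analytic on $\Omega$. In Model B the components are indexed by the $2^q$ genotypes. Under pointwise multiplication the maps $\gamma_j$ generate a solvable group $\mathcal G$, since it is a subgroup of a direct power of the affine group.

Apply Lemma 1 with $\mathcal A$ the ring of real analytic functions on $\Omega$. Evaluation at $\eta$ gives (5), with

$$
c_x(\eta)=\sum_{\gamma\in\Phi}P_{x\gamma}(\eta)\,\delta_{\gamma(\eta)},
$$

where the $P_{x\gamma}$ are analytic and not all zero. A nonzero analytic function vanishes only on a null set. For almost every $\eta$, therefore, the points $\gamma(\eta)$ are distinct and some coefficient is nonzero. At such $\eta$, both $c_1(\eta)$ and $c_2(\eta)$ are nonzero.

Choose the null set $\mathcal N$ so that, outside it, this property holds, the scales are distinct, and $S_1$ and $S_2$ have no common zero. In Model A also require the hypotheses of Theorem 1(ii). In Model B also require that every $b_l$ is nonzero. The remarks after Theorem 1, together with Lemma 4, show that this is possible.

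*Proof of Part (i).* Almost surely, $\Psi_x(\tilde\eta)\tilde F\to H_x$ weakly. On $\Theta$ the weights are bounded away from zero and the components lie in a compact set, so the sequence $\tilde F$ is tight. Every limit point of $(\tilde\eta,\tilde F)$ is a representation of $H_1,H_2$ within the model. By Theorem 1 and the normalization in Model A, or by Theorem 2 in Model B, it equals $(\eta_0,F)$.

*Proof of Part (ii).* Suppose that $D\dot\eta=0$. Dots denote derivatives at $\eta_0$ in the direction $\dot\eta$, and all other quantities are evaluated at $\eta_0$. Differentiating (5) shows that the tempered distribution

$$
T=(c_1\dot\Psi_1-c_2\dot\Psi_2)F
$$

has a Gaussian convolution that vanishes on $[0,1]$. This convolution is analytic, so it vanishes everywhere, and hence $T=0$.

Now $T$ is a finite linear combination of terms $F_{\mu,\sigma}$, $\partial_\mu F_{\mu,\sigma}$ and $\partial_\sigma F_{\mu,\sigma}$. By C2, its coefficients vanish once terms with the same $(\mu,\sigma)$ are collected. The same combination with $e^{\mu w}\sigma^z$ in place of $F_{\mu,\sigma}$ therefore vanishes. That is, $c_1\circ\dot\Psi_1=c_2\circ\dot\Psi_2$ in $\mathcal S$. Cancelling as in (8), we find a single $K\in\mathcal S$ with $\dot\Psi_x=\Psi_x\circ K$ for $x=1,2$.

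The coefficient of $w^0$ gives $S_xK_0=u_x+zv_x$, where

$$
u_x=\sum_j\dot p_{xj}\sigma_j^z,\qquad v_x=\sum_jp_{xj}(\dot\sigma_j/\sigma_j)\sigma_j^z.
$$

The functions $e^{bz}$ and $ze^{bz}$, $b\in\mathbb R$, are linearly independent. Hence $u_1S_2=u_2S_1$ and $v_1S_2=v_2S_1$. By (E2), both $u_x/S_x$ and $v_x/S_x$ are constant.

Since $\sum_j\dot p_{xj}=0$, the first constant is zero, and all the $\dot p_{xj}$ vanish. The second constant is the common value of $\dot\sigma_j/\sigma_j$. It is zero because $\dot\sigma_1=0$ in Model A and $\sum_j\log\sigma_j\equiv0$ in Model B. Thus $K_0=0$, and the coefficient of $w$ gives

$$
S_x(z+1)K_1(z)=\sum_jp_{xj}\dot\mu_j\sigma_j^z.
$$

By (E2), $K_1$ is constant, so $\dot\mu_j=K_1\sigma_j$.

In Model A, $\dot\mu_1=0$ gives $K_1=0$ and $\dot\eta=0$. In Model B, the probabilities $(1+e^{-2t_l})/2$ are sums of weights, so $\dot t_l=0$. The equations $\dot\sigma_j=0$ give $\dot b_l=0$. We are left with

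$$
\dot\mu+\sum_l\dot a_lg_l=K_1\prod_l(\cosh b_l+g_l\sinh b_l),\qquad g\in\{-1,1\}^q.
$$

The coefficient of $g_1g_2$ forces $K_1=0$, and again $\dot\eta=0$. Hence $D$ is injective.

The functions $P_{x\gamma}(\eta)\exp\{-(\mu_\gamma(\eta)+\sigma_\gamma(\eta)y-t)^2\}$, where $\gamma=(\mu_\gamma,\sigma_\gamma)$, are bounded together with their first two $\eta$-derivatives, uniformly over $y\in\mathbb R$, $t\in[0,1]$ and $\eta\in\Theta$. By the central limit theorem in $L^2[0,1]$, $\sqrt n\,U_n(\eta_0)$ has a centred Gaussian limit. By the law of large numbers and the bound on second derivatives, the derivative $D_n(\eta)$ of $U_n$ satisfies $D_n(\eta)=D+o_p(1)$ uniformly on shrinking neighbourhoods of $\eta_0$.

The criterion (6) at $\eta_0$ is $O_p(n^{-1})+o_p(n^{-1/2})$. Hence $\hat\eta-\tilde\eta=o_p(1)$, and $\hat\eta$ is consistent. With probability tending to one it is an interior point and satisfies

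$$
D_n(\hat\eta)^\top U_n(\hat\eta)=-n^{-1/2}(\hat\eta-\tilde\eta)=o_p(n^{-1/2}).
$$

Substituting $U_n(\hat\eta)=U_n(\eta_0)+\{D+o_p(1)\}(\hat\eta-\eta_0)$ completes the proof. ∎

### Proof of Proposition 1

A trigonometric sum is a function $\xi\mapsto f(i\xi)$ with $f\in\mathcal E$.

*Proof of Part (i).* Take the Fourier transform of a nontrivial linear relation, group its terms by scale, and normalize the smallest scale to one. This gives

$$
f_0(\xi)\varphi(\xi)=\sum_{j=1}^df_j(\xi)\varphi(\lambda_j\xi), \tag{14}
$$

where the $f_j$ are trigonometric sums, $f_0\ne0$ and $\lambda_j>1$. Since $\varphi$ is nonzero near the origin, $d\ge1$.

The real translates of $f_0$ lie in a compact family of nonzero entire functions. Factoring out nearby zeros shows that, on every unit interval, $|f_0|$ is at least a fixed multiple of the modulus of a monic polynomial of bounded degree. Hence $\sup_{\tau\ge1}\int_0^1|f_0(\tau\xi)|^{-p}d\xi<\infty$ for some $p>0$.

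Let $\tau$ run over the products $\prod_j\lambda_j^{r_j}$ with integers $r_j\ge0$. As $\sum\tau^{-1}<\infty$, the series $\sum\tau^{-1}|f_0(\tau\xi)|^{-p}$ converges for almost every $\xi\in(0,1)$. For such $\xi$, $|f_0(\tau\xi)|\ge c_\xi\tau^{-1/p}$ for all $\tau$. Iterating (14) $r$ times gives

$$
|\varphi(\xi)|\le\exp\{C_\xi r^2-c(\lambda_{\min}^r\xi)^\delta\}\to0 .
$$

This contradicts the continuity of $\varphi$ and $\varphi(0)=1$.

*Proof of Part (ii).* A relation that violates C2 gives, for large $|\xi|$,

$$
\sum_\sigma\{f_\sigma(\xi)+\xi g_\sigma(\xi)+\xi h_\sigma(\xi)\omega(\sigma\xi)\}\varphi(\sigma\xi)=0,
$$

where $f_\sigma,g_\sigma,h_\sigma$ are trigonometric sums. Normalize to one the smallest scale for which they are not all zero. For $\sigma>1$ we have $|\varphi(\sigma\xi)/\varphi(\xi)|\le e^{-c(\sigma-1)|\xi|}$. Therefore $f_1+\xi(g_1+\omega h_1)\to0$ as $|\xi|\to\infty$.

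Suppose that $h_1(\xi_0)\ne0$ for some $\xi_0$. By almost periodicity, there are sequences tending to $+\infty$ and to $-\infty$ along which $(g_1,h_1)$ converges to its value at $\xi_0$. Along both, $\omega\to-g_1(\xi_0)/h_1(\xi_0)$, which contradicts the sign condition. Thus $h_1=0$. A trigonometric sum that tends to zero vanishes identically, so $g_1=0$ and then $f_1=0$. This is a contradiction. ∎
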